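# Short proofs of the theorems on necessarily and possibly optimal elements in combinatorial optimization problems with interval weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives short proofs of the theorems of Kasperski and Zieliński on the optimality of elements under interval weights. Their theorem on minmax regret solutions is obtained in a stronger form: every optimal minmax regret solution contains every necessarily optimal element whose weight interval is nondegenerate. Their three hardness theorems are obtained by direct reductions from textbook problems. Recognizing a possibly optimal element is shown to be strongly NP-complete for assignment, and for shortest path and minimum $s$-$t$ cut in acyclic digraphs. The last two problems are shown to be NP-complete in acyclic planar digraphs.

**Keywords:** Minmax regret; Interval weights; Possible and necessary optimality; Computational complexity

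## 1 Introduction

In many combinatorial optimization problems one selects a cheapest feasible subset of a finite set of elements. When each weight is only known to lie in an interval, an element is called *possibly optimal* if some choice of the weights puts it in an optimal solution, and *necessarily optimal* if every choice does. Both notions serve to simplify an instance before a solution of smallest maximal regret is sought.

Kasperski and Zieliński [8] proved two main results about these notions. The first [8, Theorem 1] extends a result of Yaman, Karasan and Pinar [10] on spanning trees. It states that if all intervals are nondegenerate, then some optimal minmax regret solution contains all necessarily optimal elements. The proof follows a sequence of optimal minmax regret solutions, shows that the sequence cannot repeat, and arrives at a solution that is the unique optimum for some weights.

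The second result [8, Theorems 2, 3 and 5] is that possible optimality of an element is NP-complete to decide for shortest path, assignment and minimum $s$-$t$ cut. Here the proofs start from two hardness theorems of Chanas and Zieliński [1, 2] on longest paths. They pass to shortest paths by layering the digraph, then to assignments by the transformation of Hoffman and Markowitz [7], and to planar cuts by planar duality. Hardness for these three problems, including shortest paths in acyclic digraphs, was also shown by Lai and Orlin [9]; see the recent account in [6]. Yang [11] proved hardness of the related partial inverse assignment problem with bounds.

In this paper we prove both results at full strength. The first follows from one comparison of three solutions, with no sequence and no uniqueness argument. The conclusion is also stronger: it holds for *every* optimal minmax regret solution, and only the interval of the element in question has to be nondegenerate. We are not aware of an earlier statement in this form. For the second result we give three independent reductions, one per problem. They use neither the theorems of [1, 2] nor layering nor planar duality. The only outside facts needed are the NP-completeness of four textbook problems and the max-flow min-cut theorem.

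Several ingredients are borrowed. Extreme configurations are standard in this area [8, 10]. Our encoding of a formula by a path follows the forbidden pairs reduction of Gabow, Maheshwari and Osterweil [4], and, as we recall it, the planar reduction in [2] also starts from PARTITION. Loops in an assignment instance appear in [7]. Our cut instance was found by dualizing our path instance, an idea taken from [8]. We know [9] only through [6], and we have not compared our gadgets with those of [1, 2, 9, 11]. We therefore claim no priority for the individual gadgets.

Section 2 fixes the notation. Section 3.1 treats minmax regret solutions and Section 3.2 contains the reductions.

## 2 Combinatorial optimization with interval weights

Let $E$ be a finite set of elements and let $\Phi\subseteq 2^E$ be a nonempty set of *solutions*. Each $e\in E$ has an interval $[\underline w_e,\overline w_e]$ with $\underline w_e\ge 0$, called *nondegenerate* if $\underline w_e<\overline w_e$. A *configuration* $\mathbf w$ picks a weight $w_e$ from each interval, and $\Gamma$ is the set of all configurations. Put $F(X,\mathbf w)=\sum_{e\in X}w_e$. A solution is *optimal under* $\mathbf w$ if it minimizes $F(\cdot,\mathbf w)$ over $\Phi$. An element $f$ is *possibly* (*necessarily*) *optimal* if for some (every) $\mathbf w\in\Gamma$ there is a solution that contains $f$ and is optimal under $\mathbf w$.

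The *maximal regret* of a solution $X$ is

$$\overline\delta_X=\max_{\mathbf w\in\Gamma}\ \max_{Z\in\Phi}\ \bigl(F(X,\mathbf w)-F(Z,\mathbf w)\bigr).$$

A configuration attaining this maximum is a *worst case configuration* for $X$. An *optimal minmax regret solution* is one that minimizes $\overline\delta_X$.

Let $\mathbf w_X^-$ be the configuration that takes the lower bounds on $X$ and the upper bounds elsewhere. For any two solutions,

$$F(Y,\mathbf w)-F(X,\mathbf w)=\sum_{e\in Y\setminus X}w_e-\sum_{e\in X\setminus Y}w_e, \tag{1}$$

and $\mathbf w_X^-$ maximizes every term on the right, taken with its sign.

## 3 Optimality of elements under interval weights

### 3.1 Necessarily optimal elements and minmax regret solutions

We show that omitting a necessarily optimal element costs at least the width of its interval.

**Theorem 1.** *Let $f$ be necessarily optimal and put $d=\overline w_f-\underline w_f$. For every solution $X$ with $f\notin X$ there is a solution $Y$ with $f\in Y$ and*

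$$\overline\delta_Y\le\overline\delta_X-d.$$

*In particular, if $d>0$, then every optimal minmax regret solution contains $f$.*

*Proof.* Choose $Y\ni f$ optimal under $\mathbf w_X^-$. Choose $Z\ni f$ optimal under a worst case configuration $\mathbf w$ for $Y$. Both choices are possible because $f$ is necessarily optimal. Let $\mathbf v$ be $\mathbf w$ with the weight of $f$ reset to $\underline w_f$. Since $f$ lies in both $Y$ and $Z$,

$$\overline\delta_Y=F(Y,\mathbf w)-F(Z,\mathbf w)=F(Y,\mathbf v)-F(Z,\mathbf v).$$

No term of (1) is larger under $\mathbf v$ than under $\mathbf w_X^-$, and the term of $f\in Y\setminus X$ is smaller by $d$. Hence

$$F(Y,\mathbf v)-F(X,\mathbf v)\le F(Y,\mathbf w_X^-)-F(X,\mathbf w_X^-)-d\le -d.$$

Together these give $\overline\delta_Y\le F(X,\mathbf v)-F(Z,\mathbf v)-d\le\overline\delta_X-d$. $\square$

If all intervals are nondegenerate, then any optimal minmax regret solution thus contains all necessarily optimal elements. This implies [8, Theorem 1].

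The inequality is tight for $\Phi=\{\{f\},\{g\}\}$, where $f$ has the interval $[0,d]$ and $g$ has $[d,d]$. For $d=0$ both elements are necessarily optimal and no solution contains both, so nondegeneracy cannot be dropped.

### 3.2 Recognizing possibly optimal elements

For an optimization problem $\mathcal P$ we consider the following decision problem.

> POSS $\mathcal P$
>
> *Input:* An instance of $\mathcal P$ with interval weights having integer bounds, and an element $f$.
>
> *Question:* Is $f$ possibly optimal?

By (1), a solution $X$ that is optimal under some configuration is optimal under $\mathbf w_X^-$. If $\mathcal P$ is polynomially solvable, one can therefore guess $X\ni f$ and test it under $\mathbf w_X^-$. So all three problems below are in NP, and only hardness has to be proved. We use the following classical NP-complete problems [5].

- SATISFIABILITY: is a given conjunction of nonempty clauses satisfiable?
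- DIRECTED HAMILTONIAN PATH: given a loopless digraph and nodes $s\ne t$, is there an $s$-$t$ path through all nodes?
- PARTITION: given positive integers $a_1,\dots,a_n$ with sum $2b$, do some of them sum to $b$?
- BIN PACKING: can positive integers $a_1,\dots,a_n$ be distributed among $k\le n$ bins so that the sum in each bin is at most $b$? This problem is strongly NP-complete, and its case $k=2$ contains PARTITION.

In the constructions, a weight given as a single number $c$ stands for the interval $[c,c]$.

#### 3.2.1 Shortest paths

Here the solutions are the $s$-$t$ paths of a digraph. A single construction gives both parts of [8, Theorem 2].

**Theorem 2.** POSS SHORTEST PATH *is strongly NP-complete for acyclic digraphs, even if every interval is $[0,0]$, $[0,1]$ or $[1,1]$. It is NP-complete for acyclic planar digraphs with general intervals.*

*Proof.* Consider disjoint nonempty sets of items $A_1,\dots,A_m,B_1,\dots,B_n$, and write $A=\bigcup A_i$ and $B=\bigcup B_j$. Each item $x$ has an integer cost $c_x\ge0$, some pairs in $A\times B$ are *conflicts*, and $b\geq 0$ is an integer budget. A choice of one item from each set is *good* if it contains no conflict and costs at most $b$ in $A$ and at most $b$ in $B$. Two problems are of this form.

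(a) SATISFIABILITY. Let $A_i$ consist of the two literals of the $i$th variable, and let $B_j$ consist of the occurrences of literals in the $j$th clause. A literal conflicts with all occurrences of its negation. All costs and $b$ are $0$. A good choice is a truth assignment together with a true literal in each clause.

(b) PARTITION. Let $m=n$, $A_i=\{x_i,x_i'\}$ and $B_i=\{y_i,y_i'\}$. The items $x_i,y_i$ cost $0$ and conflict with each other, while $x_i',y_i'$ cost $a_i$. Every $a_i$ must be paid in $A$ or in $B$. Since $\sum a_i=2b$, a good choice exists exactly when some of the $a_i$ sum to $b$.

Put $M=2b+1+\sum_x c_x$. Build a digraph whose nodes are the items, $p_0=s,p_1,\dots,p_m$, $q_0=t,q_1,\dots,q_n$ and $z$, with the following arcs.

| Arcs | Weights |
|---|---|
| first chain: $(p_{i-1},x)$, $(x,p_i)$ for $x\in A_i$ | $[c_x,M]$, $[0,M]$ |
| $f=(p_m,q_n)$ | $1$ |
| second chain: $(q_j,y)$, $(y,q_{j-1})$ for $y\in B_j$ | $[c_y,M]$, $[0,M]$ |
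| $(x,y)$ for each conflict | $0$ |
| $(s,z)$, $(p_m,z)$, $(z,q_n)$, $(z,t)$ | $b$, $0$, $1$, $b+1$ |

Listing the first chain, then $z$, then the second chain gives a topological order. So the digraph is acyclic, and an $s$-$t$ path through $f$ consists of the first chain, $f$ and the second chain, with one item visited in each set. We claim that $f$ is possibly optimal if and only if a good choice exists.

Let $P\ni f$ be a shortest path under some configuration, and let $\alpha$ and $\beta$ be its weights before and after $f$. No two items of $P$ conflict, since their arc of weight $0$ would replace a subpath containing $f$. Comparing $P$ with the routes $s,z,q_n$ and $p_m,z,t$ gives $\alpha+1\le b+1$ and $1+\beta\le b+1$. The items of $P$ cost at most $\alpha$ in $A$ and at most $\beta$ in $B$, so they form a good choice.

Conversely, take a good choice with costs $\alpha,\beta\le b$, and let $P$ be its path through $f$. Under $\mathbf w_P^-$ this path weighs $\alpha+1+\beta\le M$. A strictly shorter path uses no chain arc outside $P$, since those arcs weigh $M$. It therefore visits only chosen items and uses no conflict arc. As it differs from $P$, it passes through $z$. But its weight up to $z$ is $\alpha$ or $b$, and its weight after $z$ is $1+\beta$ or $b+1$. The total is at least $\alpha+1+\beta$, a contradiction. This proves the claim.

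In case (a) we have $b=0$ and $M=1$, which gives the first assertion. In case (b) place $p_i$ at $(i,2)$, $x_i$ at $(i-\frac12,1)$ and $x_i'$ at $(i-\frac12,3)$. Reflect these points in the horizontal axis to place $q_i,y_i,y_i'$. The chains, the conflict arcs and $f$, drawn as segments, form a ladder without crossings. Its corners $s,p_n,q_n,t$ lie on the outer face, where $z$ can be joined to them. So the digraph is planar. $\square$

#### 3.2.2 Assignments

Here the solutions are the perfect matchings of a bipartite graph. The next statement is [8, Theorem 3].

**Theorem 3.** POSS MINIMUM ASSIGNMENT *is strongly NP-complete.*

*Proof.* Take an instance $D,s,t$ of DIRECTED HAMILTONIAN PATH with $n$ nodes. We may assume that $(t,s)$ is not an arc. Give every arc of $D$ the interval $[0,n]$. Add a loop of weight $1$ at each node, and add the arc $f=(t,s)$ of weight $n$. Regard each arc or loop $(u,v)$ as an edge $\{u,v'\}$ between two copies of the node set. The perfect matchings of this bipartite graph are the covers of the nodes by disjoint directed cycles, loops included.

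Suppose that $f$ belongs to an optimal cover under some configuration, and that its cycle has $k$ nodes. This cycle weighs at least $n$ and can be replaced by $k$ loops of total weight $k$. Hence $k=n$, and deleting $f$ leaves a Hamiltonian $s$-$t$ path.

Conversely, let $P$ be a Hamiltonian $s$-$t$ path. Give weight $0$ to its arcs and weight $n$ to the other arcs of $D$. The cover $P\cup\{f\}$ weighs $n$. A cover with no arc of weight $n$ uses only loops and arcs of $P$. Since $P$ contains no cycle, it consists of $n$ loops and also weighs $n$. So $P\cup\{f\}$ is optimal. $\square$

#### 3.2.3 Minimum $s$-$t$ cuts

Here a solution is the set of arcs leading from $S$ to $T$, where $(S,T)$ is a partition of the nodes with $s\in S$ and $t\in T$. We read weights as capacities and use the max-flow min-cut theorem [3]: the maximum value of a flow equals the minimum weight of a cut. Consequently, a maximum flow saturates every arc of a minimum cut $(S,T)$ and is zero on every arc from $T$ to $S$. The second assertion below implies [8, Theorem 5].

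**Theorem 4.** POSS MINIMUM S-T CUT *is strongly NP-complete for acyclic digraphs and NP-complete for acyclic planar digraphs.*

*Proof.* Take an instance of BIN PACKING and put $M=k+\sum_i a_i$. The nodes are $s$, $u$, $p_0,\dots,p_n=t$, a node $h_j$ for each bin $j$, and a node $x_{ij}$ for each item $i$ and bin $j$. The following arcs form an acyclic digraph.

| Arcs | Weights |
|---|---|
| $(s,h_j)$ | $b+1$ |
| $(h_j,u)$ | $1$ |
| $f=(u,p_0)$ | $k$ |
| $(h_j,x_{ij})$ | $a_i$ |
| chain: $(p_{i-1},x_{ij})$, $(x_{ij},p_i)$ | $[0,M]$ |

Suppose that $f$ lies in a minimum cut $(S,T)$ under some configuration, and fix a maximum flow. It saturates $f$, so every arc $(h_j,u)$ carries one unit. Thus $h_j$ sends at most $b$ along its other arcs. Also $h_j\in S$, because $u\in S$ and no flow leaves $T$. The flow entering $p_0\in T$ continues to $t$ along some path, which stays in $T$ for the same reason. For each $i$ this path visits a node $x_{i,j(i)}$. The arc $(h_{j(i)},x_{i,j(i)})$ then lies in the cut and carries $a_i$. Putting item $i$ into bin $j(i)$ therefore gives a packing.

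Conversely, let $i\mapsto j(i)$ be a packing, and let $Q$ be the path $p_0,x_{1,j(1)},p_1,\dots,x_{n,j(n)},p_n$. Give weight $M$ to the arcs of $Q$ and weight $0$ to the other chain arcs. Let $T$ be the node set of $Q$. The resulting cut contains $f$ and weighs $k+\sum_i a_i=M$. For each $j$ send one unit along $s,h_j,u,p_0$, and for each $i$ send $a_i$ units along $s,h_{j(i)},x_{i,j(i)}$. Continue all these units along $Q$ to $t$. The arc $(s,h_j)$ carries one plus the load of bin $j$, so this is a feasible flow of value $M$. Hence the cut is minimum.

This proves the first assertion. For $k=2$ place $s,u,p_i$ at $(-2,0),(-1,0),(i,0)$, the nodes $h_1,h_2$ at $(0,\pm2)$, and the nodes $x_{i1},x_{i2}$ at $(i-\frac12,\pm1)$. Drawn as segments, the arcs do not cross, which proves the second assertion. $\square$

The *deviation* of $f$ under $\mathbf w$ is the least weight of a solution containing $f$ minus the optimal weight. Its minimum $\underline\delta_f$ over $\Gamma$ is $0$ exactly when $f$ is possibly optimal. So computing $\underline\delta_f$ is NP-hard in each setting of Theorems 2–4.

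## 4 Conclusions

The theorem of [8] on minmax regret solutions follows from a single inequality. That inequality also shows that all necessarily optimal elements with nondegenerate intervals can be fixed at once without losing any optimal minmax regret solution. The three hardness theorems of [8] follow directly from textbook problems. As in [8], the planar results give NP-completeness in the ordinary sense only, and our reductions do not decide whether the planar problems are strongly NP-complete.
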